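# Channel Weights in Nested Deep Learning Are Identifiable When Channels Outnumber Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested deep learning (NDL) detects epileptic spikes by pooling $d$ channels through $p$ softmax heads and applying an unknown readout. Its weights are used to locate spikes, and the fitted model is reused on other channel configurations. We determine when segment labels identify these weights without an auxiliary background term, with both the scores and the readout nonparametric. For analytic scores satisfying an independence condition that holds at almost all temperatures, the weights are identified on every open set of inputs if and only if $d\ge p+1$ and the readout does not allow one head to slide toward another. The threshold does not depend on the signal dimension. When $d<p$, even weights that reverse every head's channel ranking fit exactly. When $d>p$ and the readout is generic, the weights are identified among all Lipschitz competitors, and maximum likelihood at one channel count estimates them consistently at all channel counts.

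## 1 Introduction

Planning epilepsy surgery requires knowing where abnormal discharges arise, but annotations of electroencephalography (EEG) and magnetoencephalography (MEG) recordings usually say only when they occur. Wei et al. (2024) propose NDL to close this gap. Each head scores the channels, converts the scores to softmax weights and averages the signals. A readout then maps the averages to a spike probability. The weights are used to rank channels, and a model fitted to 140 MEG channels is applied to 19 EEG channels. Elsewhere the construction is called attention pooling (Ilse et al. 2018).

Both uses rest on the labels determining the weights, which is disputed for attention models. Jain and Wallace (2019) and Wiegreffe and Pinter (2019) search empirically for different weights with the same predictions. Brunner et al. (2020) prove that a head's output on one long sequence does not determine its weights. Positive results concern parametric models. Tran et al. (2025) identify a multi-head layer with bilinear scores. Kim and Kim (2026) show that three tokens suffice with a linear readout, and also treat a bias-free ReLU layer. Konda (2026) identifies deep single-head networks with bilinear scores and a linear readout. For one head with scalar inputs, the question is related to the equality problem for Bajraktarević means (Aczél and Daróczy 1963; Losonczi 1999).

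Two questions remain. Firstly, can a flexible readout compensate for wrong weights? Wei et al. obtain identifiability by adding a weighted background signal to every entry of the pooled matrix. Their argument cancels the sum of all partial derivatives of the readout, so it gives no information when that sum is zero, as it is for any detector that ignores a constant offset. Their consistency theorem also assumes a lower bound on the curvature of the likelihood. Secondly, does fitting at one channel count determine anything at another?

We answer both questions with one threshold: there must be more channels than heads. We know of no earlier identifiability threshold for multi-head attention with nonparametric scores and readout.

Section 2 presents the model and the threshold, Section 3 treats estimation, and Section 4 relates the results to the datasets of Wei et al. All proofs are in the supplementary material. Throughout, open sets are nonempty, "analytic" means real analytic, and $\nabla_k g$ is the gradient of $g$ in its $k$th vector argument.

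## 2 Model

Let $D\subset\mathbb R^T$ be open and convex, with $T\ge1$, and let $X=(x_1,\dots,x_d)\in D^d$ be a segment. Given $p\ge2$ scores $\omega_k:D\to\mathbb R$ and a readout $g:D^p\to\mathbb R$, define

$$\alpha_{kl}(X)=\frac{e^{\omega_k(x_l)}}{\sum_{m=1}^d e^{\omega_k(x_m)}},\qquad S_k(X)=\sum_{l=1}^d\alpha_{kl}(X)\,x_l,\qquad F=g(S_1,\dots,S_p).\tag{1}$$

Write $S=(S_1,\dots,S_p)$. The label satisfies $\Pr(Y=1\mid X)=\{1+e^{-F(X)}\}^{-1}$. This is NDL without its background term. It is also the full NDL regression function whenever $g$ ignores constant offsets.

Tildes denote a competing model, which *matches* on a set if $\tilde F=F$ there. We write $\tilde\omega\sim\omega$ if the scores agree up to order and additive constants. In that case the channel importance $\sum_k\alpha_{kl}$ used by Wei et al. is the same in both models, at every channel count.

Let $\mathbb K$ be the field of quotients of analytic functions on $D$. Let $\mathbb A\subset\mathbb K$ consist of the elements algebraic over the rational functions $\mathbb R(x)$. We use four conditions.

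- **(C1)** The scores are analytic and the $e^{\omega_k}$ are linearly independent over $\mathbb A$.
- **(C2)** The scores are analytic and the $e^{\omega_k}$ are algebraically independent over $\mathbb R(x,\nabla\omega_1,\dots,\nabla\omega_p)$.
- **(C3)** For all $i\ne k$, the function $\nabla_kg(S)^\top(S_i-S_k)$ vanishes on no open subset of $D^d$.
- **(C4)** The readout is analytic, and the only polynomial vector field $V$ with $V^\top\nabla g\equiv0$ is $V=0$.

Condition (C1) excludes redundant heads and follows from (C2). Condition (C3) fails when the readout does not notice $S_k$ sliding toward $S_i$, for instance when it ignores head $k$. For $d\ge p$, it holds for every linear readout that uses all heads. The other two conditions are generic.

**Proposition 1.** *(a) For any nonconstant analytic $h_1,\dots,h_p$, the scores $\omega_k=\lambda_kh_k$ satisfy (C2) for almost every $\lambda\in\mathbb R^p$.*

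*(b) For any analytic $g_0$ and $\varepsilon\ne0$, the readout $g_0(s)+\varepsilon\sum_{k,t}e^{\lambda_{kt}s_{kt}}$ satisfies (C4) for almost every $\lambda\in\mathbb R^{pT}$.*

Recorded signals need not fill $D^d$, so we ask for identification from any open set.

**Definition 1.** The weights are *identifiable from $d$ channels* if $\tilde\omega\sim\omega$ for every competitor that has at most $p$ heads, satisfies (C1), has a $C^1$ readout and matches on some open subset of $D^d$.

**Theorem 1.** *Assume (C2) and $g\in C^1$. The weights are identifiable from $d$ channels if and only if $d\ge p+1$ and (C3) holds.*

**Corollary 1.** *Assume (C2) and $g\in C^1$. In (a) and (b), assume also $d>p$ and (C3), and let $\Omega\subset D^d$ be open.*

*(a) A competitor as in Definition 1 that matches on $\Omega$ matches, for every $d'$, at each $X\in D^{d'}$ with $S(X)\in S(\Omega)$. If both readouts are analytic, it matches on all of $D^{d'}$.*

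*(b) If a competitor with any number $r<d$ of heads satisfies (C2), has a $C^1$ readout and matches on $\Omega$, then every $\omega_k$ is among its scores up to a constant.*

*(c) If $d\le p$, some competitor as in Definition 1 matches on an open subset of $D^d$, but on no open subset of $D^{d'}$ for any $d'>p$ at which (C3) holds.*

When $d<p$, the failure occurs for every design with a density.

**Theorem 2.** *Let $d<p$ and let $h_1,\dots,h_p$ be nonconstant and analytic. For almost every $\lambda$, with $\tilde\omega_k=\lambda_kh_k$, every symmetric Borel function on $D^d$ equals $\tilde g(\tilde S)$ almost everywhere for some Borel $\tilde g$.*

**Remark 1.** Taking $h_k=-\omega_k$ and $\lambda_k>0$ reverses the channel ranking of every head and leaves the law of the data unchanged. Theorem 2 is an attention analogue of universality for sum pooling (Zaheer et al. 2017; Wagstaff et al. 2022). The difficult result is the positive half of Theorem 1, in which one extra channel removes all ambiguity.

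## 3 Deep Learning Estimation

Limits of ReLU networks need not be analytic or free of redundant heads. Under (C4), neither restriction is needed.

**Theorem 3.** *Assume (C2), (C4) and $d>p$. If a competitor with at most $p$ heads has locally Lipschitz scores and readout and matches on $D^d$, then $\tilde\omega\sim\omega$.*

Now let $D$ be bounded. Let $\mathcal M$ consist of the $p$-head models whose scores and readout are $L$-Lipschitz and bounded by $L$. Let $\mathcal M_n\subset\mathcal M$ be classes, such as growing ReLU networks, that contain models converging uniformly to $(g,\omega)$. Given $n$ independent copies of $(X,Y)$, let $(\hat g,\hat\omega)$ minimize the average negative log-likelihood over $\mathcal M_n$ up to $o(1)$.

**Theorem 4.** *Assume (C2), (C4) and $d>p$, and suppose that $X$ falls in every open subset of $D^d$ with positive probability. Almost surely, after relabeling the fitted heads,*

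$$\sup_{d'\ge1}\ \sup_{X\in D^{d'}}\ \max_{k,l}\left|\log\frac{\hat\alpha_{kl}(X)}{\alpha_{kl}(X)}\right|\longrightarrow0 .$$

*Moreover, $\hat F-F\to0$ uniformly over all $d'$ and all $X\in D^{d'}$ with $S(X)\in S(D^d)$.*

No curvature condition is assumed.

To prove Theorem 1, we first replace the unknown gradient $\nabla g$ by a polynomial map (Lemmas S2 and S3). Matching then becomes an algebraic identity, which can be evaluated at formal inputs that no recording produces. Making one softmax denominator vanish shows that both models span the same space of functions $e^{\omega_k}$ (Lemma S4). Making each head attend to a single channel then separates the heads (Lemma S5).

## 4 Implications for Three Real Datasets

The TUH analysis of Wei et al. has $d=22$ and $p=250$. By Theorem 2, with an unrestricted readout, any identifiability in that configuration must come from the background term. The localization observed there may also reflect restrictions imposed by the network and its training.

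The UCSF MEG analysis has $d=140$ and $p=64$, which is above the threshold. The BTH EEG data have $d=19$, which is below it. Transfer from 140 to 19 channels is therefore in the direction supported by Corollary 1(a), provided that one model (1) describes both populations. Corollary 1(c) shows that the reverse direction can fail.

## 5 Conclusion and Discussion

The results give a design rule: when attention weights are to be interpreted, use fewer heads than training channels.

Several limits remain. The true scores are analytic, and Theorem 4 gives no rate. Condition (C4) excludes polynomial and offset-invariant readouts, although Theorem 1 covers them. At $d=p$, the negative result is local. Finally, whether identified weights mark the anatomical source of a spike is an empirical question.

# Supplementary Materials

## S1 Additional Notations

Put $w_k=e^{\omega_k}$, $W_k=\sum_lw_k(x_l)$ and $N_k=\sum_lw_k(x_l)x_l$, so that $S_k=N_k/W_k$. The Jacobian $J$ of $S$ has $T\times T$ blocks

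$$J_{kl}=W_k^{-1}\{w_k(x_l)I+(x_l-S_k)\nabla w_k(x_l)^\top\}.\tag{S1}$$

Let $J_k$ be its $k$th block row. Let $\mathbb L=\mathbb A(\nabla\omega_1,\dots,\nabla\omega_p)$. Under (C2), the $w_k$ are algebraically independent over $\mathbb L$. The field $\mathbb A$ is closed under differentiation.

Let $\mathcal R$ be the ring of finite sums of products $f_1(x_1)\cdots f_d(x_d)$ with $f_l\in\mathbb K$, and let $\mathbb F$ be its fraction field. Products of linearly independent functions of separate variables are linearly independent, so $\mathcal R$ is the $d$-fold tensor power of $\mathbb K$ over $\mathbb R$. Hence any $\mathbb R$-algebra homomorphisms $\iota_1,\dots,\iota_d$ from $\mathbb K$ into a field define a homomorphism $\iota$ on $\mathcal R$. It extends to fractions whose denominators have nonzero image, and it cannot increase the rank of a matrix.

Fix an algebraically closed field $\mathbb U\supset\mathbb A$ of sufficiently large transcendence degree. Write $x^*$ for the vector of coordinate functions, viewed in $\mathbb A^T\subset\mathbb U^T$.

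## S2 Useful Lemmas

We use the following standard facts in characteristic zero. For (F1)–(F3), see Lang (2002, Chapter VIII).

- **(F1)** An embedding into $\mathbb U$ can send a transcendence basis to any algebraically independent family.
- **(F2)** If $k$ is algebraically closed in $K$, and $K$ is algebraically independent from $M$ over $k$, then $K$ and $M$ are linearly disjoint over $k$. Thus a vector in $K^n$ with $k$-linearly independent entries lies in no proper subspace spanned by vectors from $M^n$. Both $\mathbb R$ and $\mathbb A$ are algebraically closed in $\mathbb K$.
- **(F3)** A transcendence basis of $K/k$ defines unique commuting partial derivatives $\partial_b$ on $K$. Their common kernel consists of the elements algebraic over $k$.
- **(F4)** (Hensel's lemma.) Given an embedding $\iota_0:\mathbb K\to\mathbb U$ over $\mathbb R$, assign to each element $b$ of a transcendence basis over $\mathbb R$ a formal power series with constant term $\iota_0(b)$. The assignment extends to an $\mathbb R$-algebra homomorphism from $\mathbb K$ into the power series ring, with constant term $\iota_0$.
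- **(F5)** If a subspace of $K^n$ is stable under a derivation, that derivation kills its reduced echelon basis. Indeed, the derivative of a basis vector lies in the subspace and has zeros in all pivot positions.

**Lemma S1.** *For any $r$ scores satisfying (C1), $J$ has rank $T\min(r,d)$ over $\mathbb F$, and hence outside a proper analytic subset of $D^d$.*

*Proof.* Take embeddings $\iota_l$ that fix $\mathbb A$ and have images algebraically independent over $\mathbb A$. If $\iota(W_k)=0$, independence forces $w_k\in\mathbb A$, and then $\iota(W_k)=d\,w_k\ne0$. So $\iota(W_k)\neq0$, $\iota(S_k)=x^*$ and

$$\iota(J)=[\iota_l(w_k)/\iota(W_k)]\otimes I.$$

By (F2), each new column of $[\iota_l(w_k)]$ raises the rank until it reaches $r$. ∎

## S3 Proof of Proposition 1

Let $M$ be a field generated over $\mathbb R$ by finitely many analytic functions. We claim that the $e^{\lambda_kh_k}$ are algebraically independent over $M$ for almost every $\lambda$.

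For nonconstant $h$ and rationally independent $\mu_1,\mu_2,\dots$, the functions $e^{\mu_ih}$ are algebraically independent over $\mathbb R$. They cannot all be algebraic over a field of finite transcendence degree. Choosing $\lambda_1,\lambda_2,\dots$ successively therefore gives one good $\lambda$.

The $\mathbb R$-algebra generated by the generators of $M$ has a countable basis $\{b_i\}$. A bad $\lambda$ makes some finite subfamily of $\{b_i\exp(\sum_kn_k\lambda_kh_k)\}_{i,n}$ linearly dependent. For each subfamily, some evaluation determinant is analytic in $\lambda$ and nonzero at the good $\lambda$. The bad set thus lies in a countable union of null sets.

For (a), take $M=\mathbb R(x,\nabla h_1,\dots,\nabla h_p)$. For (b), apply the claim on $D^p$ to the coordinates $s_{kt}$, with $M=\mathbb R(s,\nabla g_0)$. Then $V^\top\nabla g_0+\varepsilon\sum\lambda_{kt}V_{kt}e^{\lambda_{kt}s_{kt}}=0$ forces $V=0$. ∎

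## S4 Useful Lemmas for Theorem 1

In this section we assume (C2) and $d>p\ge2$. A vector $\xi\in\mathbb F^{dT}$ acts on $\mathbb F$ as a directional derivative.

**Lemma S2.** *If $f\in\mathbb F$ satisfies $\xi f=0$ for every $\xi\in\ker J$, then $f$ is a rational function of $S$.*

*Proof.* We may assume $f\neq0$.

*Step 1: a formal point where $S_1$ is $0/0$.* Let $\phi(x)=w_1(x)(1,x)$ and $v=(W_1,N_1)=\sum_l\phi(x_l)$. Choose a transcendence basis of $\mathbb K/\mathbb R$ containing the entries of $\phi$, a transcendence basis of $\mathbb L/\mathbb R(x)$, and $w_2,\dots,w_p$. Choose embeddings $\iota_l$ whose values on this basis are all algebraically independent, except that

$$\iota_d(\phi)=-\sum_{l<d}\iota_l(\phi).$$

Then $\iota(v)=0$, while $\iota(W_k)\ne0$ for $k\ge2$.

We claim that the Jacobian of $(v,S_2,\dots,S_p)$ has full row rank under $\iota$. Its entries are rational in the $\iota_l(w_k)$, $k\ge2$, which are indeterminates over the field generated by all $\iota_l(\mathbb L(w_1))$. Substituting $\iota_l(w_k)=\mathbf 1\{l=k+1\}$ turns $J_{kl}$ into $\mathbf 1\{l=k+1\}I$. It therefore suffices that $[\iota_1(\phi'),\iota_2(\phi')]$ have rank $T+1$, where $\phi'$ is the Jacobian of $\phi$.

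Since $d\ge3$, (F2) shows that this is the generic rank of $[\phi'(x_1),\phi'(x_2)]$. The matrix $\phi'$ has rank $T$ everywhere. If the joint rank were $T$, its range would be constant, so $c^\top\phi$ would be constant for some real $c\ne0$. Then $w_1$ would be rational, contrary to (C2). This proves the claim.

Complete $(S_2,\dots,S_p)$ with coordinates of $X$ to a vector $\zeta$ such that $(v,\zeta)$ has invertible Jacobian under $\iota$.

*Step 2: expansion at this point.* Define the Taylor morphism, a standard device in differential algebra (see Umemura 1996), by

$$\tau(h)=\sum_\beta\iota(\partial^\beta h)\,y^\beta/\beta!\ \in\mathbb U[[y]],\qquad h\in\mathcal R.$$

It is a ring homomorphism that commutes with differentiation.

It is also injective. Otherwise, take a nonzero element $\sum_{i=1}^mf_i(x_1)H_i(x_2,\dots,x_d)$ of its kernel with $m$ minimal, and divide by $f_1$. Derivatives in $x_1$ give shorter elements of the kernel, which must vanish. The $H_i$ are linearly independent, so every $f_i/f_1$ is constant. The kernel thus contains a nonzero element free of $x_1$. Repeating with the other channels puts a nonzero constant in the kernel, which is impossible.

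Hence $\tau$ extends to $\mathbb F$. By Step 1, $\tau(v)$ and $\tau(\zeta)-\iota(\zeta)$ are formal coordinates. The derivations $\partial/\partial v_i$ of $\mathbb F$, taken at fixed $\zeta$, correspond to the formal partial derivatives.

*Step 3: homogeneity.* The field $E=\sum_iv_i\,\partial/\partial v_i$ kills $S$, so $Ef=0$. If a nonzero quotient $a/b$ of power series is killed by $E$, comparing lowest terms in $bEa=aEb$ shows that $a$ and $b$ have the same order in $v$.

Write $\tau(f)=a/b$, and let $a_n,b_n$ be the lowest homogeneous parts in $v$. The difference $a/b-a_n/b_n$ is killed by $E$, and its numerator $ab_n-ba_n$ has higher order than its denominator. It is therefore zero, and $b_n\tau(f)=a_n$.

This is a nontrivial linear relation among the entries of $(v^\beta f,v^\beta)_{|\beta|=n}$, with coefficients free of $v$. By injectivity of $\tau$, this vector and all its $v$-derivatives span a proper subspace over $\mathbb F$. Applying (F5) to the annihilator gives a nontrivial relation whose coefficients lie in $\mathbb F$ and are killed by every $\partial/\partial v_i$.

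*Step 4: return to real inputs.* Near a generic real point, $f=\varphi(S)$ with $\varphi$ analytic on a box. Fixing $\zeta$ in the last relation shows that the functions $s_1^\beta\varphi$ and $s_1^\beta$, $|\beta|\le n$, are linearly dependent in $s_1$, for an open set of $s'=(s_2,\dots,s_p)$. Dependence is the vanishing of analytic determinants, so it holds for all $s'$ in the box. The same argument applies to every head.

Rationality now follows as in Hurwitz's theorem (Bochner and Martin 1948, Chapter IX). By Cramer's rule, the coefficients of a nontrivial relation in $s_1$ can be taken to be polynomials in finitely many sections $\varphi(s_1^{(i)},s')$. These sections are rational by induction on the number of blocks. Solving the relation for $\varphi$ completes the proof. ∎

**Lemma S3.** *Let $g\in C^1$, let $\Omega\subset D^d$ be open, and put*

$$\mathcal P=\{P\in\mathbb F^{pT}:P^\top\nabla g(S)=0\text{ almost everywhere on }\Omega\}.$$

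*(a) $\mathcal P$ has a basis of vectors $V(S)$ with $V$ polynomial.*

*(b) Let $V^1,\dots,V^m$ be polynomial vector fields with $V^i(S)\notin\mathcal P$. There is a polynomial map $\gamma=(\gamma_1,\dots,\gamma_p)$, with $\gamma^\top V^i\not\equiv0$ for all $i$, such that*

$$\gamma(S)^\top J\ \text{ lies in the row space of }\tilde J\text{ over }\mathbb F\tag{S2}$$

*for every competitor with analytic scores and a $C^1$ readout that matches on $\Omega$.*

*Proof.* If $\xi\in\ker J$, then $\nabla g(S)$ is constant along the integral curves of $\xi$. Differentiating $P^\top\nabla g(S)=0$ along them gives $\xi P\in\mathcal P$. Part (a) follows from (F5) and Lemma S2 after clearing denominators.

By (a), $\mathcal P^\perp$ is also spanned by polynomial maps evaluated at $S$. A generic real combination $\gamma$ of these satisfies $\gamma^\top V^i\not\equiv0$ for all $i$. If $\tilde J\xi=0$, the chain rule gives $J\xi\in\mathcal P$, so $\gamma(S)^\top J\xi=0$. This is (S2). ∎

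**Lemma S4.** *Let the competitor have $r<d$ heads satisfying (C1). If (S2) holds for a polynomial $\gamma$ with every $\gamma_k\not\equiv0$, then every $w_k$ lies in the $\mathbb A$-span of $\tilde w_1,\dots,\tilde w_r$.*

*Proof.* We show that, for each $k$, either $w_k$ lies in the span or

$$r=d-1\text{ and all }\tilde w_j\text{ are algebraic over }\mathbb A(w_k).\tag{S3}$$

This suffices. If (S3) holds for $k$, then $w_i$ is outside the span for $i\ne k$, so (S3) also holds for $i$. Then all $\tilde w_j$ lie in $\mathbb A$, which contradicts (C1) because $r=d-1\ge2$.

Suppose both alternatives fail for $k=1$. We will deduce that $\gamma_1\equiv0$.

*Step 1: only one denominator vanishes.* Let $\mathcal B\supset\{w_1,\dots,w_p\}$ be a transcendence basis of $\mathbb K/\mathbb A$. Choose embeddings $\iota_l$ fixing $\mathbb A$ whose values on $\mathcal B$ are algebraically independent over $\mathbb A$, except that $\iota_d(w_1)=-\sum_{l<d}\iota_l(w_1)$. Any $d-1$ of the images are then independent over $\mathbb A$.

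Suppose $\sum_l\iota_l(h)=0$ for some $h\in\mathbb K$. Differentiating with respect to $\iota_1(b)$ gives $\partial_bh=0$ for $b\ne w_1$. Differentiating with respect to $\iota_1(w_1)$ and then $\iota_2(w_1)$ gives $\partial_{w_1}^2h=0$. By (F3), $h=aw_1+e$ with $a,e\in\mathbb A$, and the assumed relation gives $e=0$. Consequently $\iota(W_k)\ne0$ for $k\ge2$, and $\iota(\tilde W_j)\ne0$ for all $j$.

*Step 2: rank.* Let $u=(w_1,\tilde w_1,\dots,\tilde w_r)^\top$, whose entries are linearly independent over $\mathbb A$. We claim that $[\iota_1(u),\dots,\iota_d(u)]$ has rank $r+1$. For $r+1<d$, this follows from (F2).

Let $r+1=d$ and suppose the rank is smaller. The last $d-1$ columns span a hyperplane $H$, which then contains $\iota_1(u)$. Its normal can be chosen over the field generated by the last $d-1$ images. Differentiating with respect to $\iota_1(b)$ gives $\iota_1(\partial_bu)\in H$ for every $b\ne w_1$.

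Since (S3) fails, some such $\partial_bu$ is nonzero. Its first entry is zero, so it is not proportional to $u$. By (F2), the $d$ vectors $\iota_1(\partial_bu),\iota_1(u),\dots,\iota_{d-1}(u)$ of $H$ are independent, a contradiction.

*Step 3: deformation.* Fix $\sigma\in\mathbb U^T$. Introduce a scalar formal variable $\varepsilon$ and vector formal variables $\mu_2,\dots,\mu_p$. By (F2), $[\iota_l(w_k)]_{k\le p,\,l<d}$ has rank $p$. There are therefore linear forms $y_l$ in these variables, with $y_d=0$, such that

$$\sum_l\iota_l(w_1)y_l=\varepsilon\sigma,\qquad\sum_l\iota_l(w_k)y_l=\iota(W_k)\mu_k\quad(k\ge2).$$

Use (F4) to deform $\iota_l$, sending $x$ to $x^*+y_l$, adding $\varepsilon$ to $\iota_d(w_1)$, and keeping all other values on $\mathcal B$. Then

$$W_1\mapsto\varepsilon,\qquad S_1\mapsto x^*+\sigma,\qquad S_k\mapsto x^*+\mu_k\quad(k\ge2).$$

By (S2), appending the row $W_1\gamma(S)^\top J$ to $\tilde J$ gives a matrix of rank at most $rT$. All its entries map to power series. At $\varepsilon=0$, the appended row becomes

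$$\gamma_1(x^*+\sigma,x^*+\mu_2,\dots,x^*+\mu_p)^\top Q,$$

where $Q$ is the image of $W_1J_1$. The constant terms of the blocks of $Q$ and $\tilde J$ are, respectively,

$$\iota_l(w_1)\{I-\sigma\,\iota_l(\nabla\omega_1)^\top\}\qquad\text{and}\qquad\iota_l(\tilde w_j)I/\iota(\tilde W_j).$$

By Step 2, stacking these two matrices gives full row rank at $\sigma=0$, and hence for $\sigma$ in a nonempty Zariski open set. For these $\sigma$, the rank bound forces the displayed value of $\gamma_1$ to vanish identically in $\mu$. Thus $\gamma_1\equiv0$, a contradiction. ∎

**Lemma S5.** *Suppose $\tilde w=Cw$ with $C\in GL_p(\mathbb A)$. Suppose (S2) holds for a polynomial $\gamma$ with $\gamma_k(s)^\top(s_i-s_k)\not\equiv0$ for all $i\ne k$. Then $\tilde\omega\sim\omega$.*

*Proof.* Write $\gamma(S)^\top J=\tilde\gamma^\top\tilde J$ with $\tilde\gamma\in\mathbb F^{pT}$. As functions of $y\in D$, define

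$$\ell_k(y)=\frac{\gamma_k(S)^\top(y-S_k)}{W_k},\qquad\tilde\ell_j(y)=\frac{\tilde\gamma_j^\top(y-\tilde S_j)}{\tilde W_j},\qquad h_k=\ell_k-\sum_jC_{jk}\tilde\ell_j .$$

Put $z_{kl}=w_k(x_l)$. By (S1), the $d$th column block of the identity reads

$$\sum_kz_{kd}\,\{\nabla_yh_k+h_k\nabla\omega_k\}(x_d)=0.\tag{S4}$$

All these expressions are rational in the $z_{kl}$, which are indeterminates over the fraction field of $\mathbb L^{\otimes d}$. Fix $k_0$ and substitute

$$z_{kl}=t_k\mathbf 1\{l=k\}+\varepsilon\mathbf 1\{k=k_0,\ l=d\}.$$

At $\varepsilon=0$, we have $W_k=t_k$, $S_k=x_k$ and $\tilde W_j=\sum_kC_{jk}(x_k)t_k\ne0$. The first $p$ column blocks of $\tilde J$ form an invertible matrix, since on $x_1=\dots=x_p=x$ they reduce to $[C_{jk}(x)t_k/\tilde W_j]\otimes I$. By Cramer's rule, $\tilde\gamma$ is regular at $\varepsilon=0$. Its value there depends only on $t$ and $s=(x_1,\dots,x_p)$, and not on $x_d$ or $k_0$.

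Divide (S4) by $\varepsilon$ and set $\varepsilon=0$. For generic real $(t,s)$, this says that $h_{k_0}w_{k_0}$ is constant in $y$. Since $h_{k_0}\in\mathbb A$ and $w_{k_0}\notin\mathbb A$, we get $h_{k_0}=0$. This holds for every $k_0$. With $B=C^{-\top}$, therefore,

$$\tilde\ell_j(y)=\sum_kt_k^{-1}B_{jk}(y)\,\gamma_k(s)^\top(y-s_k).$$

The left side is affine in $y$. Varying $t$ shows that each summand is affine. Choose $s$ so that $\gamma_k(s)\ne0$ and $B_{jk}$ is analytic near $s_k$. The $k$th summand then vanishes on the hyperplane $\gamma_k(s)^\top(y-s_k)=0$, so $B_{jk}$ is constant. Hence $C$ is constant.

Finally, $\tilde\ell_j(\tilde S_j)=0$, where $\tilde S_j=\sum_iC_{ji}t_is_i/\tilde W_j$. This gives

$$\sum_{i\ne k}\frac{t_i}{t_k}\,B_{jk}C_{ji}\,\gamma_k(s)^\top(s_i-s_k)=0 .$$

The functions $t_i/t_k$ are linearly independent, so $B_{jk}C_{ji}=0$ whenever $i\ne k$. Each row of $B$ has a nonzero entry. Each row of the invertible matrix $C$ therefore has exactly one, and $\tilde\omega\sim\omega$. ∎

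## S5 Proofs of Theorem 1 and Corollary 1

*Sufficiency.* For $i\neq k$, consider the polynomial field with block $k$ equal to $s_i-s_k$ and all other blocks zero. By (C3), Lemma S3(b) applies to these fields. It gives (S2) with $\gamma_k(s)^\top(s_i-s_k)\not\equiv0$ for all $i\ne k$. By Lemma S4, the $p$ independent functions $w_k$ lie in the span of at most $p$ functions $\tilde w_j$. Thus $\tilde w=Cw$ with $C\in GL_p(\mathbb A)$, and Lemma S5 applies.

*Necessity of $d>p$.* Let $d\le p$ and take $\tilde\omega=-\omega$. By (C2), these scores satisfy (C1) and $\tilde\omega\not\sim\omega$. By Lemma S1, $\tilde S$ is an immersion at some point, so it has a smooth local left inverse $\psi$. The readout $F\circ\psi$, extended using a cutoff function, matches near that point.

*Necessity of (C3).* Let $d>p$ and suppose $\nabla_kg(S)^\top(S_i-S_k)=0$ on an open set $\Omega$. By Lemma S1, we may assume that $S(\Omega)$ is open. Replace $w_k$ by $w_k+\varepsilon w_i$. This preserves (C1), gives $\tilde\omega\not\sim\omega$, and changes $S_k$ to

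$$S_k+\frac{\varepsilon W_i}{W_k+\varepsilon W_i}(S_i-S_k).$$

For small $\varepsilon>0$ and $X$ in a small ball, the segment from $S(X)$ to $\tilde S(X)$ lies in $S(\Omega)$, and $g$ is constant along it. The competitor with $\tilde g=g$ matches on that ball. ∎

*Proof of Corollary 1.* For (a), Theorem 1 gives $\tilde S=S$ at every channel count after relabeling. Hence $\tilde g=g$ on $S(\Omega)$, which has interior points by Lemma S1. Both claims follow. For (c), take the competitor with $\tilde\omega=-\omega$ above and apply Theorem 1 at $d'$.

For (b), shrink $\Omega$ so that $\tilde S$ is a submersion and each $\nabla_j\tilde g(\tilde S)$ vanishes either everywhere or nowhere. After shrinking again, the heads of the first kind can be deleted without changing $\tilde F$. Let $r'$ heads remain. Lemmas S3 and S4 give $r'\ge p$. Now exchange the two models, and apply Lemma S3(b) with one suitable coordinate field for each remaining head. Lemma S4 gives $r'\le p$, so Theorem 1 applies. ∎

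## S6 Proof of Theorem 2

By Proposition 1, the first $d$ heads satisfy (C1) for almost every $(\lambda_1,\dots,\lambda_d)$. Fix such a value. Put $\Phi=(\tilde S_1,\dots,\tilde S_d)$ and $h=h_{d+1}$. Let $O$ be the open set where $\Phi$ has invertible Jacobian and $h(x_1)>\dots>h(x_d)$. By Lemma S1, the permutations of $O$ cover $D^d$ up to a null set.

Each $X\in O$ has only countably many partners $X'\in O\setminus\{X\}$ with $\Phi(X')=\Phi(X)$. Head $d+1$ agrees on such a pair exactly when

$$\sum_{l,m}e^{\lambda_{d+1}\{h(x_l)+h(x'_m)\}}(x_l-x'_m)=0 .$$

Let $i$ be the first index with $x_i\ne x'_i$. The terms with $l,m<i$ cancel. If $i=1$, the largest exponent has coefficient $x_1-x_1'$. Otherwise, the largest remaining exponent has coefficient $x_i-x_1$, $x_1-x'_i$ or $x_i-x'_i$. In each case the coefficient is nonzero, so the equation holds for only countably many $\lambda_{d+1}$.

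The set of $(X,\lambda_{d+1})$ with an agreeing partner is $\sigma$-compact, and it is null by Fubini's theorem. For almost every $\lambda$, therefore, $\tilde S$ is injective on a Borel subset of $O$ of full measure. Its inverse is Borel by the Lusin–Souslin theorem. Composing the given symmetric function with this inverse defines $\tilde g$. ∎

## S7 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Call a function *separable* if it is a finite sum of products of measurable functions of single channels.

*Step 1: no separable relation.* Let $G=G_1\times\dots\times G_d\subset D^d$ have positive measure. We claim that a separable vector $P$ with $P^\top\nabla g(S)=0$ almost everywhere on $G$ vanishes almost everywhere on $G$.

Suppose not. Write $P=\sum_{a=1}^mf_a(x_1)H_a(x_2,\dots,x_d)$, with the $H_a$ separable and linearly independent modulo null sets. For almost every $(x_2,\dots,x_d)$, the vector $(H_a^\top\nabla g(S))_a$ is analytic in $x_1$ and is orthogonal to $(f_a)_a$ almost everywhere on $G_1$. These vectors cannot span $\mathbb K^m$, since that would force $f=0$. They are thus all orthogonal to some nonzero $f^*\in\mathbb K^m$.

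Replacing $f$ by $f^*$ gives another nonzero relation. Repeating this in each channel gives a nonzero relation with entries in $\mathcal R$. By analyticity it holds on $D^d$, and Lemma S3(a) then contradicts (C4).

*Step 2: equal kernels.* By Rademacher's theorem, $\tilde J$ exists almost everywhere and is given by (S1). Since $\tilde g$ is locally Lipschitz, $\tilde J\xi=0$ implies $\nabla g(S)^\top J\xi=0$. After block row $j$ is multiplied by $\tilde W_j^2$, all minors of $\tilde J$ are separable. Let $\mathcal V$ be the finite-dimensional span of their single-channel factors.

Call a subset of $D$ of positive measure *pure* if each member of $\mathcal V$ is either zero almost everywhere or nonzero almost everywhere on it. Every set of positive measure contains a pure set: maximize the dimension of the subspace that vanishes almost everywhere. Countably many pure sets therefore cover $D$ up to a null set.

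On a product of pure sets, Fubini's theorem shows that each minor is zero almost everywhere or nonzero almost everywhere. By Cramer's rule, $\ker\tilde J$ is spanned there by separable vectors $\xi$. Step 1, applied to $(\prod_kW_k^2)J\xi$, gives $J\xi=0$. Since $J$ has rank $pT$, the competitor has $p$ heads and $\ker\tilde J=\ker J$ almost everywhere.

*Step 3: the competing scores are analytic.* Fix $u=\tilde w_j$ and $y_0\in D$. With $x_d=y_0$, the first $p$ column blocks of $J$ are invertible for almost every $(x_1,\dots,x_{d-1})$. To see this, use (C2) to substitute $w_k(x_l)=t\mathbf 1\{k=l\}$ for $l<d$. As $t\to\infty$, the matrix tends to the identity.

Choose $x_1,\dots,x_{d-1}$ with this property, each with first coordinate larger than that of $y_0$, and such that Step 2 holds for almost every $x_d=y$. For any $\eta\in\mathbb R^T$ and $y$ near $y_0$, there is $\xi(y)\in\ker J$, analytic in $y$, with $\xi_d=\eta$. For almost every such $y$,

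$$\sum_l\{u(x_l)\xi_l+(x_l-\tilde S_j)\nabla u(x_l)^\top\xi_l\}=0.$$

The first coordinate of $y-\tilde S_j$ is nonzero near $y_0$. Solving gives $\nabla u(y)=\Psi(y,u(y))$ almost everywhere, with $\Psi$ analytic. Since $u$ is locally Lipschitz, it is $C^1$. Along rays from $y_0$, it solves an analytic differential equation that depends analytically on the direction vector. Thus $u$ is analytic.

*Step 4: separating the heads.* The rows of $\tilde J_j$ lie in the row space of $J$. Since $d\ge p+1$, Lemma S1 forces $\tilde w_j=\sum_kc_kw_k$ with $c_k\in\mathbb A$. Choose $k$ with $c_k\ne0$, and replace $w_k$ by $\tilde w_j$ in the true system. By Lemma S1, the new Jacobian has the same row space as $J$, so (S2) holds for every $\gamma$. Lemma S5, with constant nonzero $\gamma_k$, shows that $\tilde w_j/w_k$ is constant. Different $j$ give different $k$ because $\tilde J$ has rank $pT$. ∎

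*Proof of Theorem 4.* We follow the argument of Wald (1949). The class $\mathcal M$ is compact in the supremum norm, and the loss is bounded and uniformly Lipschitz in that norm. The strong law of large numbers therefore holds uniformly on $\mathcal M$. Almost surely, every limit point of the estimators has population loss no greater than that of the truth. Strict convexity of the logistic loss gives $\tilde F(X)=F(X)$ almost surely, and continuity gives equality on $D^d$.

By Theorem 3, along any convergent subsequence and after relabeling, each $\hat\omega_k-\omega_k$ converges uniformly to a constant. For every channel count,

$$|\log(\hat\alpha_{kl}/\alpha_{kl})|\le\sup_D(\hat\omega_k-\omega_k)-\inf_D(\hat\omega_k-\omega_k).$$

This proves the first claim along the subsequence. It also gives $\hat S-S\to0$ uniformly in $d'$ and $X$, because $D$ is bounded. The limiting readout equals $g$ on $S(D^d)$, which proves the second claim. Compactness extends both claims to the full sequence. ∎

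## S8 Examples for Theorem 1

*Distinct heads are not enough.* Let $w_2=\ell w_1$, where $\ell$ is positive, nonconstant and affine. Then $W_2/W_1=\ell(S_1)$. The summaries of $(w_1,w_2)$ and $(w_1,w_1+w_2)$ therefore determine each other at every $d$. Some independence condition on the true heads is thus necessary.

*Redundant competitors cannot be allowed for all readouts.* Let $T\ge p-1$ and $p<d\le2p-3$. Suppose the first coordinate $z$ is positive on $D$. Take $\omega_k=\lambda_kz$ with rationally independent $\lambda_k$, and let $g$ sum the first coordinates of the heads. Then (C2) and (C3) hold.

Let $\tilde w_j=z^{2j-2}$ for $j<p$, and let $\tilde w_p=\sum_{j<p}\tilde w_j$. At a generic input, $\tilde S_1,\dots,\tilde S_{p-1}$ are affinely independent, and the barycentric coordinates of $\tilde S_p$ are proportional to $\tilde W_1,\dots,\tilde W_{p-1}$. Since $\tilde W_1=d$, the summary determines $\sum_lz_l^m$ for all $m\le2p-3$. Locally it therefore determines $z_1,\dots,z_d$ smoothly, and hence $F$. So (C1) cannot be removed from Definition 1.
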